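# Comparing Sketches of Unaggregated Streams by Conditioning on the Missed Packets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that cannot keep a counter for every flow must estimate flow sizes from a sketch of its packet stream. Cohen, Duffield, Kaplan, Lund, and Thorup compared four such sketches of the same size. They proved that for every stream and every flow, the variance of the estimated packet count is nondecreasing in the following order: weighted sampling without replacement, step sample-and-hold, adaptive sample-and-hold, adaptive sampled NetFlow.

We give a short proof in the same model (a fixed stream of unit-weight packets with independent uniform ranks). It rests on one lemma: each of the first three estimates is the conditional expectation of the NetFlow estimate, given the ranks of all packets except those it counts for the flow. The proof uses no formula for the step sample-and-hold estimator. It extends to all subpopulations and all nonnegative convex losses without an analysis of covariances.

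**Keywords:** sketches, data streams, sample-and-hold, subpopulation size, conditional expectation.

## 1. INTRODUCTION

Network operators ask questions about flows, but what a router sees is an interleaving of their packets. With memory for only $k$ counters, it keeps a sample of the flows and a partial count for each. Every sampled flow receives an *adjusted weight*, and the size of a subpopulation is estimated by adding the adjusted weights of its members.

Streaming algorithms differ in how much of a sampled flow they count. *Adaptive sampled NetFlow* (ANF) counts only sampled packets. *Adaptive sample-and-hold* (ASH) counts everything from the first sampled packet onward, but trims its counts when the sampling rate drops. *Step sample-and-hold* (SSH) keeps the counts of a surviving flow intact, with one count for each value of the rate. The benchmark is *weighted sampling without replacement* (WS), which knows the exact size of every sampled flow.

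Cohen, Duffield, Kaplan, Lund, and Thorup [3, Theorem 7.4] showed that among these algorithms, counting more never increases the variance. The difficult comparison is between SSH and ASH, because the SSH weight is defined implicitly by a linear system. Their proof imports a solution of that system, written in terms of a recursively defined array of probabilities [3, Theorem 5.2]. It then sums the contributions to the ASH weight step by step and matches the total against this solution [3, Lemma 7.7]. A separate covariance lemma carries the result over to subpopulations.

### Overview

Each of WS, SSH, and ASH misses a prefix of the flow, and the three prefixes are nested. We average the ANF weight given the ranks in the missed prefix. For WS and ASH the average can be read off directly. For SSH there is no need to evaluate it: it is unbiased and depends only on what was counted, and the linear system asks for nothing else. The four weights therefore form a martingale, which gives all three inequalities together.

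Section 3 contains the definitions, and Section 4.1 contains the entire proof of the theorem. Sections 4.2 and 4.3 derive two consequences: the comparison for subpopulations under nonnegative convex losses, and the SSH formula on which the earlier proof relied. As in the theorem of [3], sizes are packet counts and the stream does not depend on the random choices.

## 2. RELATED WORK

Sample-and-hold goes back to Gibbons and Matias [9] and Estan and Varghese [8]. For adaptive NetFlow see [7]. We take the rank-based view and the estimators from [3], and the device of fixing the ranks of all other flows from [3, 6]. Ting [13] develops that device for general adaptive thresholds.

The proof in [3] already reduces variance by averaging. It obtains ASH as an average of ANF and, by the calculation described above, SSH as an average of ASH. It also observes that given the SSH count, the distribution of the ASH count does not depend on how many packets were missed. Our Eq. (2) is a form of that observation. What we add is that the observation makes the calculation unnecessary, and that conditioning on the missed ranks handles all three algorithms, and subpopulations, in one way.

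The same authors continue this work in [4, 5]. We did not have access to the full texts of those two papers, so our comparisons of proofs refer to [3].

Averaging an unbiased estimator and identifying the result by uniqueness is the classical method of Rao, Blackwell, and Lehmann and Scheffé (see [1, 10]). Cohen [2, Section 3.5] uses uniqueness to argue optimality for sample-and-hold estimators with a single count per key, and compares them with two-pass estimators. The formula in Section 4.3 has the form of Murthy's estimator [11], and our derivation parallels that of Salehi and Seber [12].

## 3. SKETCHING ALGORITHMS

### 3.1 Rank-based view

Fix a finite packet stream with set of flows $F$, and a sketch size $k\ge1$. Write $|f|$ for the number of packets of a flow $f$.

Packets receive independent *ranks*, uniform in $(0,1)$. The *current rank* of a flow is the least rank among its packets so far, or $1$ if none has arrived. The *sampling rate* is the $(k+1)$st smallest current rank, where the list of ranks is padded with ones if it is too short. The periods on which the rate is constant are its *steps*. A packet belongs to the step in force just after it is processed. The final rate is denoted by $\rho$.

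A flow is *active* while its current rank is below the sampling rate. It is *sampled* if it is active at the end of the stream.

### 3.2 Adjusted weights

We write $a^L(f)$ for the adjusted weight of $f$ under algorithm $L$. It is zero if $f$ is not sampled. For a sampled flow the definitions of [3] are as follows.

- **ANF** counts the packets of rank below $\rho$. A count $c$ receives weight $c/\rho$.
- **ASH** counts the first packet of rank below $\rho$ and all later packets. A count $c$ receives weight $1/\rho+c-1$.
- **WS** counts all packets and assigns weight $|f|/(1-(1-\rho)^{|f|})$.
- **SSH** counts the packets of the final uninterrupted period in which $f$ is active, and records how many fall in each step. A count vector $\mathbf s$ receives the weight $A(\mathbf s)$ defined next.

Write $\mathbf s\preceq\mathbf v$ if $\mathbf s$ is a *suffix* of the count vector $\mathbf v$, that is, if it results from deleting zero or more of the earliest packets. Treat the steps and their rates as fixed, and let $q[\mathbf s|\mathbf v]$ be the probability that a flow with true counts $\mathbf v$ ends with observed counts $\mathbf s$. The SSH weights are defined by the unbiasedness equations

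$$
\sum_{\mathbf s\preceq\mathbf v}q[\mathbf s|\mathbf v]\,A(\mathbf s)=|\mathbf v|, \tag{1}
$$

one for each suffix $\mathbf v$ of the observed vector, where $|\mathbf v|$ is the total number of packets. The system is triangular with diagonal entries $q[\mathbf v|\mathbf v]\ge\rho>0$, so its solution is unique.

## 4. QUALITATIVE COMPARISON

### 4.1 Variance of adjusted weights

THEOREM 4.1. *For every stream, every $k\ge1$, and every flow $f$, the four adjusted weights have expectation $|f|$, and their variances (possibly infinite) satisfy*

$$
\mathrm{VAR}(a^{\rm WS}(f))\le \mathrm{VAR}(a^{\rm SSH}(f))\le \mathrm{VAR}(a^{\rm ASH}(f))\le \mathrm{VAR}(a^{\rm ANF}(f)).
$$

Let $u_1,\dots,u_n$ be the ranks of the packets of $f$ in order of arrival, and fix the ranks of all other packets. Call the $k$th smallest current rank among the other flows the *threshold*. It is now a fixed, positive, nonincreasing function of time. The flow $f$ is active exactly when its rank is below the threshold, and at those times the threshold equals the sampling rate. So if $p$ is the final threshold, then

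$$
a^{\rm ANF}(f)=x_1+\dots+x_n,\qquad\text{where } x_i=\mathbf 1\{u_i<p\}/p \text{ has mean } 1 .
$$

Given numbers $t_1\ge\dots\ge t_n=p$, define the *missed prefix* to be **the longest prefix $(u_1,\dots,u_D)$, possibly empty, whose entries are all at least $t_D$**. Each of the other three algorithms counts exactly the packets $D+1,\dots,n$, for the following choice of the numbers:

| Algorithm $L$ | $(t_1,\dots,t_{n-1},t_n)$ |
|---|---|
| WS | $(1,\dots,1,p)$ |
| SSH | $(\tau_1,\dots,\tau_{n-1},p)$ |
| ASH | $(p,\dots,p,p)$ |

Here $\tau_j$ is the threshold just before packet $j+1$ of $f$. The rows for WS and ASH restate their definitions. For SSH, the condition $u_1,\dots,u_j\ge t_j$ says that $f$ is inactive just before packet $j+1$, or at the end of the stream if $j=n$. A flow becomes active only at one of its own packets, so the last such $j$ is the number of packets that SSH misses.

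Let $M^L$ be the missed prefix of algorithm $L$, including the rank values in it.

LEMMA 4.2. *With the ranks of the other flows fixed, $E[a^{\rm ANF}(f)\mid M^L]=a^L(f)$ for $L\in\{\mathrm{WS},\mathrm{SSH},\mathrm{ASH}\}$.*

PROOF. For $0\le d\le n$, let $B_d$ be the event that $\min(u_{d+1},\dots,u_j)<t_j$ for all $j$ with $d<j\le n$. Its probability is at least $p$. A rank that is at least $t_d$ is also at least $t_j$ for every $j>d$, so

$$
\{D=d\}=\{u_1,\dots,u_d\ge t_d\}\cap B_d , \tag{2}
$$

where the first condition is void for $d=0$. Missed packets have $x_i=0$, and $B_d$ involves only $u_{d+1},\dots,u_n$, which are independent of $u_1,\dots,u_d$. Hence

$$
E[x_1+\dots+x_n\mid M^L]=A_D,\qquad\text{where } A_d:=E[x_{d+1}+\dots+x_n\mid B_d]. \tag{3}
$$

If $D=n$, the flow is not sampled and $A_n=0$, as required. It remains to recognize $A_D$ when $D<n$.

*WS.* Here $D=0$. The sum vanishes outside $B_0=\{\min_i u_i<p\}$, so $A_0=n/(1-(1-p)^n)$.

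*ASH.* Here $B_d=\{u_{d+1}<p\}$, so $A_d=1/p+(n-d)-1$.

*SSH.* Let $\mathbf s_d$ be the count vector of packets $d+1,\dots,n$ over the steps of the threshold. Deleting the first $m$ packets of $f$ changes neither the threshold nor the numbers $A_m,\dots,A_n$. Taking expectations in (3) for this shortened flow gives

$$
\sum_{d=m}^n q[\mathbf s_d|\mathbf s_m]\,A_d=n-m\qquad(0\le m\le n).
$$

The equations with $m\ge D$ are exactly the system (1) for the observed vector $\mathbf s_D$. By uniqueness, $A_D=A(\mathbf s_D)$. □

PROOF OF THEOREM 4.1. The numbers $t_j$ do not increase from one row of the table to the next, so a prefix that meets the condition for one row also meets it for the next. Thus $M^{\rm WS}$ can be found by examining only $M^{\rm SSH}$, and $M^{\rm SSH}$ by examining only $M^{\rm ASH}$. By Lemma 4.2 and the tower property,

$$
a^{\rm WS}(f),\quad a^{\rm SSH}(f),\quad a^{\rm ASH}(f),\quad a^{\rm ANF}(f) \tag{4}
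$$

is a martingale with respect to $M^{\rm WS},M^{\rm SSH},M^{\rm ASH},(u_1,\dots,u_n)$. All its terms therefore have mean $n$, and by Jensen's inequality $E[(a^L(f)-n)^2]$ is nondecreasing along it. Both statements survive averaging over the ranks of the other flows. □

### 4.2 Subpopulations

For $J\subseteq F$, let $a^L(J)=\sum_{f\in J}a^L(f)$.

COROLLARY 4.3. *For every $J\subseteq F$ and every convex $\varphi:\mathbb R\to[0,\infty)$,*

$$
E\varphi(a^{\rm WS}(J))\le E\varphi(a^{\rm SSH}(J))\le E\varphi(a^{\rm ASH}(J))\le E\varphi(a^{\rm ANF}(J)).
$$

*In particular, the variances and the mean absolute errors of the subpopulation estimates are ordered in this way.*

PROOF. Let $L,L'$ be consecutive algorithms in (4), and let $f\in J$. We claim that the missed prefix $M^L$ of $f$, together with the ranks of the other flows, determines the $L$-weight of *every* flow.

If $D=n$, all ranks are known. Otherwise $f$ is sampled and $\rho=p$, which settles the claim for WS and ASH. For SSH the sampling rate is known at all times: before packet $D+1$ of $f$ it depends only on known ranks, and from that packet on it equals the threshold. This determines all the counts and weights.

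Given this information, $a^{L'}(f)-a^L(f)$ has mean zero, by the martingale property of (4). By the claim and the tower property, it also has mean zero given $a^L(J)$. Summing over $f\in J$ yields

$$
E[a^{L'}(J)\mid a^L(J)]=a^L(J),
$$

and Jensen's inequality completes the proof. □

### 4.3 Calculating the SSH weights

No formula for the SSH weight was needed above, but Eq. (3) supplies one. Renumber the counted packets of a sampled flow as $1,\dots,n$, and renumber the $t_j$ accordingly. For independent uniform ranks, let

$$
g_j=\Pr\{\min(u_1,\dots,u_i)<t_i\ \text{ for all } 1\le i\le j\},\qquad g_0=1 .
$$

COROLLARY 4.4. *The SSH weight of the flow is $(g_0+g_1+\dots+g_{n-1})/g_n$.*

PROOF. The weight is $E[x_1+\dots+x_n\mid B_0]$, and $\Pr(B_0)=g_n$. If $u_i<p$, the conditions of $B_0$ with index at least $i$ hold automatically. The earlier conditions do not involve $u_i$. Therefore $E[x_i\mathbf 1_{B_0}]=\Pr(B_0\mid u_i<p)=g_{i-1}$. □

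For $i\ge2$, the number $g_{i-1}$ is the probability that counting continues without interruption from the first packet into the step of packet $i$. Grouping these terms by step gives the formula of [3, Theorem 5.2].

## 5. CONCLUSION

For packet counts, the WS, SSH, and ASH weights are averages of a single estimator, the ANF weight. An algorithm that counts more packets averages over more ranks, and so its variance is no larger. The only property of the time-varying threshold that the averaging argument uses is that it never increases.
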